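# Inner contractions of prox-regular sets and an asymptotic Weyl theorem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mapping which does not lengthen curves is nonexpansive on a convex set, but it may pull apart the points of a prox-regular set. We show that two comparison principles for nonexpansive mappings nevertheless extend to such mappings on a compact $r$-prox-regular set $S$. First, if $S\subset\mathbb R^n$ is mapped into $\mathbb R^m$, the volume of the $\rho$-enlargement does not increase, provided that $\rho\le r$ and that volumes are computed in $\mathbb R^N$ with $N\ge\max\{n,m,n+m-2\}$. With one more dimension, equality holds exactly for inner isometries onto $\rho$-prox-regular sets. Second, if $S$ lies in a Hilbert space and has finite Gaussian width, its Wills functional at scale $\sigma$ increases at most by a factor for which we give a dimension-free bound. This bound tends to $1$ as $\sigma\downarrow0$ whenever the isonormal process is continuous on $S$. For such prox-regular sets, which may be infinite-dimensional, the Wills functional is therefore asymptotically determined by the inner metric. Both proofs rest on the Hessian of the Asplund function.

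**Mathematics Subject Classification** 49J52 · 53C65 · 52A40 · 60G15

## 1 Introduction

**Context and motivations** Prox-regular sets go back to H. Federer [9], whose sets of positive reach provide a common setting for Steiner's formula and for the tube formula of H. Weyl [20]. Weyl also proved that the volume of a thin tube around a closed submanifold depends only on its Riemannian metric. For curves, the tube formula remains an upper bound when the tube overlaps itself (D. Naiman [16]).

Variational analysis has since carried prox-regularity to Hilbert spaces (see, e.g., [17]). In that setting, S. Adly, F. Nacry and L. Thibault [1] extended several metric properties of convex sets. They replaced half-spaces by complements of balls, and the support function by the variant
$$\varphi_{S,\sigma}(z):=\sup_{x\in S}\Big(\langle z,x\rangle-\frac{\|x\|^2}{2\sigma}\Big)$$
of the function of E. Asplund [3]. We use these two tools to return to the question from which the subject arose: how does the inner geometry of a set control the size of its enlargements?

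There is no Lebesgue measure in infinite dimension, but the Asplund function supplies a substitute. If $S\subset\mathbb R^D$ is compact and $g$ is a standard Gaussian vector, then
$$W_\sigma(S):=\mathbb E\exp\big(\varphi_{S,\sigma}(g)/\sigma\big)=(2\pi\sigma^2)^{-D/2}\int_{\mathbb R^D}e^{-d_S^2(z)/2\sigma^2}\,dz. \tag{1}$$
This is the *Wills functional* of $S/\sigma$ (see [15,19]). It is a weighted integral of the volumes of the enlargements of $S$. Since it does not depend on $D$, it extends to subsets of Hilbert spaces.

**Contributions** Call $f$ an *inner contraction* of $S$ if $\|f(x)-f(y)\|$ is at most the length of any curve joining $x$ to $y$ in $S$. On a compact convex set $C$ these are the nonexpansive mappings, and the following properties are known.

$(\pi_1)$ If $C\subset\mathbb R^n$, $f(C)\subset\mathbb R^m$ and $N\ge\max\{n,m,n+m-2\}$, then $f$ does not increase the volume of any enlargement taken in $\mathbb R^N$. This follows from the work of B. Csikós [6] and of K. Bezdek and R. Connelly [4] on the Kneser–Poulsen conjecture.

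$(\pi_2)$ One has $W_\sigma(f(C))\le W_\sigma(C)$ for all $\sigma>0$ (J. Mourtada [15]).

These results, like Slepian's lemma, assume that all distances are contracted. That assumption already fails when an arc of a circle is straightened.

Theorem 2 extends $(\pi_1)$ to inner contractions of compact $r$-prox-regular sets, for the optimal range of radii $\rho\le r$. With one more dimension, it shows that equality forces $f$ to be an inner isometry and $f(S)$ to be $\rho$-prox-regular.

Theorem 3 extends $(\pi_2)$ to compact $r$-prox-regular subsets of a Hilbert space with finite Gaussian width $w(S)$, in the form
$$\log W_\sigma(f(S))\le\log W_\sigma(S)+C\Big(\frac{\kappa_S(k)}r+e^{-k}\Big),\qquad k:=10^{-5}\,\frac{r^2}{\sigma^2}.$$
Here $\kappa_S(k)$ is the Gaussian width which remains once $S$ is cut optimally into at most $e^k$ pieces. The constant $C$ depends only on $w(S)/r$ and on the Lipschitz constant of $f$.

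When the isonormal process is continuous on $S$, it follows that $W_\sigma(S')/W_\sigma(S)\to1$ as $\sigma\downarrow0$ for every prox-regular set $S'$ with the same inner metric (Corollary 1). For subsets of the unit sphere, we deduce an asymptotic Slepian inequality in which only lengths of curves are compared (Corollary 2). Example 2 shows that the term $\kappa_S(k)$ cannot be dropped.

The closest earlier result in the Gaussian direction is that of J. Taylor, A. Takemura and R. Adler [18]. For smooth unit-variance fields on finite-dimensional manifolds, they approximate the tail of the supremum by an intrinsic expression with an exponentially small relative error. Their method counts critical points. Ours uses no smoothness, no curvatures and no tube formula. Concerning the equality case, M. Heveling, D. Hug and G. Last [10] deduced positive reach from a local Steiner formula, whereas we compare one global volume at one radius.

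The interpolation used below is the classical one of Gaussian comparison (see also R. Alexander [2]). Its first variation for finite sets is Csikós' formula, and the gain of two dimensions is the device of Bezdek and Connelly. What we add is that only pairs of points lying on a common empty ball have to be contracted. Prox-regularity guarantees this for balls of radius less than $r$. In a Hilbert space the relevant balls are not small, and the exceptional pairs have to be estimated.

**Organization** Section 2 fixes the notation and recalls the results we use. Section 3 studies the Asplund function along the interpolation. Sections 4 and 5 deal with $(\pi_1)$ and $(\pi_2)$ respectively.

## 2 Notation and preliminaries

Throughout, $X$ and $Y$ are real Hilbert spaces, $r\in\,]0,+\infty[$, and the sets under study are nonempty. Open and closed balls are written $B(x,\rho)$ and $B[x,\rho]$. The support function of $A$ is $h_A(u):=\sup_{x\in A}\langle u,x\rangle$.

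### 2.1 Distance function and Asplund function

For $A\subset X$, let $d_A$ be the distance function, $\mathrm{Proj}_A(z)$ the set of nearest points to $z$, and $U_\rho(A):=\{d_A<\rho\}$. We write $P_A(z)$ for the nearest point when it is unique.

Let $A\subset\mathbb R^D$ be compact. The function $\varphi_A:=\varphi_{A,1}$ is convex and Lipschitz, and (see [1, Sect. 3])
$$\varphi_A=\tfrac12\big(\|\cdot\|^2-d_A^2\big),\qquad \partial\varphi_A(z)=\mathrm{co}\,\mathrm{Proj}_A(z).$$
Thus $P_A=\nabla\varphi_A$ almost everywhere, and the Hessian $\nabla^2\varphi_A$ is a Radon measure with positive semidefinite values.

For $A\subset\mathbb R^n\subset\mathbb R^N$, we denote by $v_N(A,\rho)$ the volume of the enlargement $U_\rho(A)$ taken in $\mathbb R^N$. It is left continuous in $\rho$.

### 2.2 Prox-regularity and inner distance

A closed set $S\subset X$ is *$r$-prox-regular* if
$$\langle v,y-x\rangle\le\frac{\|v\|}{2r}\|y-x\|^2$$
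for all $x,y\in S$ and every proximal normal $v$ to $S$ at $x$. The *inner distance* $\delta_S(x,y)\in[0,+\infty]$ is the infimum of the lengths of curves joining $x$ to $y$ in $S$. Put
$$\ell_r(c):=2r\arcsin\frac c{2r}\qquad(0\le c\le2r).$$

**Theorem 1** *Let $S\subset X$ be $r$-prox-regular. The following hold.*

(a) *$P_S$ is well defined on $U_r(S)$, and it is $(1-s/r)^{-1}$-Lipschitz on $U_s(S)$ for $0<s<r$.*

(b) *$\delta_S(x,y)\le\ell_r(\|x-y\|)$ for all $x,y\in S$ with $\|x-y\|<2r$.*

*Conversely, a closed set $S\subset\mathbb R^D$ is $r$-prox-regular if $P_S$ is well defined on $U_r(S)$, or if* (b) *holds.*

For (a) and its converse, see [9,17]. Assertion (b) and its converse in $\mathbb R^D$ are [5, Theorem 1]. For (b) in Hilbert spaces, see [11].

The power series of $\ell_1^2$ has nonnegative coefficients and $\ell_1(1)^2=\pi^2/9<1.1$. Hence
$$\ell_1(c)^2\le c^2+c^4/10\qquad\text{for }0\le c\le1. \tag{2}$$

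**Definition 1** A mapping $f:S\to Y$ is an *inner contraction* if $\|f(x)-f(y)\|\le\delta_S(x,y)$ for all $x,y\in S$. A bijection $f:S\to S'$ is an *inner isometry* if $\delta_{S'}(f(x),f(y))=\delta_S(x,y)$ for all $x,y\in S$.

An inner contraction does not lengthen rectifiable curves. By Theorem 1(b), an inner contraction of a compact prox-regular set is Lipschitz for the norm.

### 2.3 Gaussian width and Wills functional

For a finite set $A\subset X$, let $g$ be a standard Gaussian vector in a finite-dimensional subspace containing $A$. Put $w(A):=\mathbb E\,h_A(g)$ and define $W_\sigma(A)$ by (1). For an arbitrary set, take suprema over finite subsets. Both quantities are monotone and invariant under isometries for the norm. Moreover, $W_\sigma$ is subadditive on unions and multiplicative on orthogonal products.

We use the following facts (see [12,14] for the first two and [19] for the third).

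(G1) The width is Minkowski additive and $\operatorname{diam}A\le\sqrt{2\pi}\,w(A)$. If $f$ is $M$-Lipschitz, then $w(f(A))\le Mw(A)$.

(G2) If $V\subset B[0,R]\subset\mathbb R^D$, then $\operatorname{Var}h_V(g)\le R^2$ and $\mathbb E\,e^{sh_V(g)}\le e^{sw(V)+s^2R^2/2}$ for $s\ge0$. Hence a union of $j$ such sets $V_i$ has width at most $\max_iw(V_i)+R\sqrt{2\log j}$.

(G3) $1\le W_\sigma(A)\le e^{w(A)/\sigma}$.

For a real $k\ge0$, define
$$\kappa_S(k):=\inf\Big\{\max_{i\le j}w(C_i):\ S=C_1\cup\dots\cup C_j,\ j\le e^k\Big\}\le w(S).$$
A compact set $S$ is a *GC-set* if the isonormal process has a continuous version on $S$. In that case $w(S)<+\infty$ and the expected modulus of continuity tends to zero, so $\kappa_S(k)\to0$ as $k\to\infty$.

## 3 The Asplund function along an inner contraction

In this section $S\subset X$ is compact and $r$-prox-regular. We start with the property of complements of balls which underlies the paper.

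**Lemma 1** *Let $G$ be an inner contraction of $S$ into a Hilbert space, and let $z\in U_r(G(S))$. If $x\ne y$ in $S$ and $G(x),G(y)\in\mathrm{Proj}_{G(S)}(z)$, then $\|G(x)-G(y)\|<\|x-y\|$.*

*Proof* Put $\rho:=d_{G(S)}(z)$, $c:=\|x-y\|$ and $c':=\|G(x)-G(y)\|$. Suppose that $c\le c'$. Then $0<c\le c'\le2\rho<2r$.

The image under $G$ of a rectifiable curve from $x$ to $y$ avoids $B(z,\rho)$. Its projection onto $B[z,\rho]$ is no longer than the curve, and it joins $G(x)$ to $G(y)$ on the sphere. Theorem 1(b) therefore gives
$$\ell_\rho(c')\le\delta_S(x,y)\le\ell_r(c).$$
This is impossible, since $\ell_\rho(c')\ge\ell_\rho(c)>\ell_r(c)$. □

Fix an inner contraction $f:S\to Y$. For $t\in[0,1]$ and $x,y\in S$, set
$$G_t(x):=\big(\sqrt{1-t}\,x,\sqrt t\,f(x)\big),\qquad q(x,y):=\|x-y\|^2-\|f(x)-f(y)\|^2.$$
Each $G_t$ is an inner contraction into $X\times Y$, injective for $t<1$, and
$$\|G_t(x)-G_t(y)\|^2=\|x-y\|^2-t\,q(x,y). \tag{3}$$
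For $0<t<1$, let $L_t(a,b):=\big(\frac a{2(1-t)},-\frac b{2t}\big)$. Then $\partial_tG_t=-L_tG_t$, and
$$\langle L_tv,v\rangle=\tfrac12q(x,y)\qquad\text{for }v=G_t(x)-G_t(y). \tag{4}$$

Now let $A\subset S$ be a compact set such that $A$ and $f(A)$ lie in finite-dimensional subspaces, whose product we identify with $\mathbb R^D$. Put $\Gamma_t:=G_t(A)$ and consider the Radon measures
$$\mu_t:=\operatorname{tr}\big(L_t\nabla^2\varphi_{\Gamma_t}\big),\qquad \nu_t:=\operatorname{tr}\nabla^2\varphi_{\Gamma_t}\ge0.$$

If $A$ is finite, then $\varphi_{\Gamma_t}$ is piecewise affine. Its gradient jumps by $v_{xy}:=G_t(x)-G_t(y)$ across the wall
$$Z_{xy}:=\{z:\ G_t(x),G_t(y)\in\mathrm{Proj}_{\Gamma_t}(z)\},$$
which is orthogonal to $v_{xy}$. Summing over unordered pairs of distinct points and using (4), we get in this case
$$\nu_t=\sum\|v_{xy}\|\,\mathcal H^{D-1}|_{Z_{xy}},\qquad \mu_t=\sum\frac{q(x,y)}{2\|v_{xy}\|}\,\mathcal H^{D-1}|_{Z_{xy}}. \tag{5}$$

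The next result is a form of Csikós' formula [6] for compact sets.

**Proposition 1** *Let $F\in C^1([0,+\infty[)$ be such that $F$ and $F'$ decay at least exponentially. Then $I(t):=\int_{\mathbb R^D}F(d_{\Gamma_t}^2/2)\,dz$ is continuous on $[0,1]$, and*
$$I'(t)=-\int F(d_{\Gamma_t}^2/2)\,d\mu_t\qquad\text{for all }t\in\,]0,1[.$$

*Proof* Continuity follows from that of $\Gamma_t$ in the Hausdorff distance. Fix $t\in\,]0,1[$. Almost every $z$ has a unique nearest point $p=\nabla\varphi_{\Gamma_t}(z)$. Differentiating a minimum with a unique minimizer gives, at such a point,
$$\partial_t\big(d_{\Gamma_t}^2/2\big)=\langle z-p,L_tp\rangle,\qquad\nabla\big(d_{\Gamma_t}^2/2\big)=z-p.$$
By dominated convergence,
$$I'(t)=\int\big\langle\nabla\big[F(d_{\Gamma_t}^2/2)\big],L_t\nabla\varphi_{\Gamma_t}\big\rangle\,dz.$$
Since $\nabla\varphi_{\Gamma_t}$ is bounded, an integration by parts concludes the proof. □

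**Proposition 2** *Assume that $X$ and $Y$ are finite-dimensional and take $A=S$. Then $\mu_t\ge0$ on $U_r(\Gamma_t)$ for every $t\in\,]0,1[$.*

*Proof* Fix $t$ and a smooth function $\zeta\ge0$ with compact support in $U_r(\Gamma_t)$. The number
$$\int\zeta\,d\mu_t=\int\varphi_{\Gamma_t}\operatorname{tr}(L_t\nabla^2\zeta)\,dz$$
depends continuously on $\Gamma_t$ in the Hausdorff distance. We may thus replace $f$ by $\theta f$ with $\theta<1$ close to $1$. Theorem 1(b) then gives $c_0>0$ such that $q(x,y)\ge0$ whenever $\|x-y\|\le c_0$.

Let $A_j\subset S$ be finite sets converging to $S$. We claim that, for large $j$, no wall $Z_{xy}$ of $G_t(A_j)$ with $q(x,y)<0$ meets $\operatorname{supp}\zeta$. Otherwise, compactness yields $z\in\operatorname{supp}\zeta$ and $x,y\in S$ with
$$\|x-y\|\ge c_0,\qquad q(x,y)\le0,\qquad G_t(x),G_t(y)\in\mathrm{Proj}_{\Gamma_t}(z).$$
By (3), this contradicts Lemma 1.

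By (5), the integral of $\zeta$ against the measure associated with $A_j$ is therefore nonnegative for large $j$. It remains to let $j\to\infty$. □

## 4 Volume of enlargements

We can now extend $(\pi_1)$ and describe its cases of equality.

**Theorem 2** *Let $S\subset\mathbb R^n$ be compact and $r$-prox-regular, let $f:S\to\mathbb R^m$ be an inner contraction, and let $0<\rho\le r$. Put $N_0:=\max\{n,m,n+m-2\}$.*

(a) *For every $N\ge N_0$, one has $v_N(f(S),\rho)\le v_N(S,\rho)$.*

(b) *For $N>N_0$, equality holds if and only if $f(S)$ is $\rho$-prox-regular and $f$ is an inner isometry of $S$ onto $f(S)$.*

*Proof* (a) Regard $f$ as a mapping into $\mathbb R^{N+2-n}\supset\mathbb R^m$. Apply Sect. 3 with $A=S$ and $D=N+2$. If a compact set $K$ lies in an $N$-dimensional subspace of $\mathbb R^{N+2}$, polar coordinates in the orthogonal plane give
$$\int_{\mathbb R^{N+2}}F(d_K^2/2)\,dz=2\pi\int_0^\infty F(s)\,v_N\big(K,\sqrt{2s}\big)\,ds. \tag{6}$$
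This applies to $\Gamma_0$ and $\Gamma_1$, which are copies of $S$ and $f(S)$.

Let $F\ge0$ be of class $C^1$ and vanish on $[r^2/2,+\infty[$. Propositions 1 and 2 show that $I(1)\le I(0)$. By (6), the desired inequality holds for almost every $\rho\in\,]0,r]$. Left continuity extends it to every such $\rho$.

(b) The condition is sufficient, by (a) applied to $f$ and to $f^{-1}$. Conversely, assume equality. For compact $K\subset\mathbb R^{N-1}$ one has
$$v_N(K,\rho)=\int_{-\rho}^{\rho}v_{N-1}\big(K,\sqrt{\rho^2-s^2}\big)\,ds.$$
Since (a) holds in dimension $N-1$, it is an equality in that dimension for almost every radius in $]0,\rho[$.

Repeat the proof of (a) with $N-1$ in place of $N$ and with $F(s):=((\rho^2/2-s)^+)^2$. The function $I$ is nonincreasing and $I(0)=I(1)$, so it is constant. Consequently,
$$\mu_t=0\ \text{ on }U_\rho(\Gamma_t)\qquad\text{for all }t\in\,]0,1[. \tag{7}$$
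In the first two steps below, we fix $t$ and drop it from the notation.

**Step 1: $\Gamma$ is $\rho$-prox-regular.** Suppose that a convex function $\psi$ solves $\operatorname{tr}(L\nabla^2\psi)=0$ near a point $z$. As $s\downarrow0$, the functions $s^{-1}(\psi(z+s\,\cdot)-\psi(z))$ converge locally uniformly to $h_{\partial\psi(z)}$. This support function therefore solves the same equation on the whole space.

Assume that some $z\in U_\rho(\Gamma)$ has two nearest points, and let $K:=\mathrm{co}\,\mathrm{Proj}_\Gamma(z)$. By (7), $h_K$ solves the equation. Exposed faces are subdifferentials of the support function, so the same is true for every set obtained from $K$ by repeatedly taking exposed faces. Among these sets, $K$ included, choose $K_0$ of least positive dimension. Let $E$ be the linear span of $K_0-K_0$.

All proper exposed faces of $K_0$ are singletons. Hence every relative boundary point of $K_0$ is an extreme point of $K$, and so belongs to $\mathrm{Proj}_\Gamma(z)$. Every nonzero $v\in E$ is a multiple of the difference of two such points. Lemma 1, (3) and (4) then give $\langle Lv,v\rangle>0$.

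The measure $\nabla^2h_{K_0}$ is positive semidefinite with range in $E$, and $\operatorname{tr}(L\nabla^2h_{K_0})=0$. It must therefore vanish. This makes $K_0$ a singleton, a contradiction. Nearest points are thus unique on $U_\rho(\Gamma)$, and Theorem 1 applies.

**Step 2: $G$ preserves lengths.** The mapping $P_\Gamma=\nabla\varphi_\Gamma$ is locally Lipschitz on $U_\rho(\Gamma)$. At almost every point it has a symmetric positive semidefinite derivative $H$ with $\operatorname{tr}(LH)=0$.

By Theorem 1(b), $q(x,y)\ge-O(\|x-y\|^4)$ as $\|x-y\|\to0$. Applying (4) to difference quotients of $P_\Gamma$, we see that the form $\langle Lv,v\rangle$ is nonnegative on the range of $H$. Computing $\operatorname{tr}(LH)$ in an eigenbasis of $H$ then shows that the form vanishes on this range.

Let $\gamma:[0,1]\to\Gamma$ be Lipschitz, and put $\gamma_a:=P_\Gamma(\gamma+a)$ for $\|a\|<\rho$. By Fubini's theorem, for almost every $a$ we have $\langle L\gamma_a',\gamma_a'\rangle=0$ almost everywhere. Moreover, $\gamma_a\to\gamma$ uniformly as $a\to0$, and Theorem 1(a) gives
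$$\|\gamma_a'\|\le(1-\|a\|/\rho)^{-1}\|\gamma'\|.$$
Hence $\gamma_a'\to\gamma'$ weakly in $L^2$, and then strongly. It follows that $\langle L\gamma',\gamma'\rangle=0$ almost everywhere.

Write $\gamma=G\circ\beta$, where $\beta$ is a Lipschitz curve in $S$. The last identity says that $\|\beta'\|=\|(f\circ\beta)'\|$ almost everywhere, so $\beta$ and $\gamma$ have the same length.

**Step 3: conclusion.** By Steps 1 and 2 and Theorem 1(b),
$$\delta_S(x,y)\le\ell_\rho\big(\|G_t(x)-G_t(y)\|\big)$$
whenever the argument of $\ell_\rho$ is less than $2\rho$. Letting $t\uparrow1$ gives
$$\delta_S(x,y)\le\ell_\rho\big(\|f(x)-f(y)\|\big)\qquad\text{whenever }\|f(x)-f(y)\|<2\rho. \tag{8}$$
In particular $f$ is injective. Since $\ell_\rho(c)/c\to1$ as $c\downarrow0$, the mapping $f^{-1}$ does not lengthen curves. So $f$ is an inner isometry, and (8) together with Theorem 1 shows that $f(S)$ is $\rho$-prox-regular. □

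**Remark 1** The range $\rho\le r$ is optimal. Two points at distance $2r$ form an $r$-prox-regular set on which every mapping is an inner contraction. Moving them apart increases $v_N(\cdot,\rho)$ for each $\rho>r$.

Assertion (a) includes the planar case $n=m=N=2$. We do not know whether it holds for $n=m=N\ge3$. For convex $S$, that would be a case of the Kneser–Poulsen conjecture. □

## 5 The Wills functional in Hilbert spaces

Theorem 2 does not pass to infinite dimension. For large $D$, the integral in (1) is carried by points at distance about $\sigma\sqrt D$ from the set, far outside the region covered by Proposition 2. We shall show that the normal vectors $z-P(z)$ are nevertheless rarely large in the directions that matter.

The following lemma serves this purpose. Its proof is the usual semigroup argument, with a Hessian acting as a Stein kernel as in [8].

**Lemma 2** *Let $\Gamma\subset\mathbb R^D$ be compact, and let $\Pi$ be the probability measure with density proportional to $e^{-d_\Gamma^2/2\sigma^2}$. For every convex function $\Psi:\mathbb R^D\to\mathbb R$ of at most exponential growth,*
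$$\int\Psi\big(z-P_\Gamma(z)\big)\,d\Pi(z)\le\mathbb E\,\Psi(\sigma g).$$

*Proof* By scaling, assume that $\sigma=1$. Let $\phi$ be a mollification of $\varphi_\Gamma$. It is smooth and convex, with bounded first and second derivatives. Put $\psi:=\frac12\|\cdot\|^2-\phi$ and
$$\Psi_s(u):=\mathbb E\,\Psi\big(e^{-s}u+\sqrt{1-e^{-2s}}\,g\big).$$
For $s>0$ the function $\Psi_s$ is smooth and convex, and $\partial_s\Psi_s=\Delta\Psi_s-\langle u,\nabla\Psi_s\rangle$. Integrating by parts and using $\nabla^2\psi=\mathrm{Id}-\nabla^2\phi$, we get
$$\frac d{ds}\int\Psi_s(\nabla\psi)\,e^{-\psi}\,dz=\int\operatorname{tr}\big(\nabla^2\Psi_s(\nabla\psi)\,\nabla^2\phi\big)\,e^{-\psi}\,dz\ge0.$$
Comparing $s=0$ with $s=+\infty$ yields $\int\Psi(\nabla\psi)e^{-\psi}\le\mathbb E\Psi(g)\int e^{-\psi}$.

As the mollification parameter tends to zero, $\psi\to d_\Gamma^2/2$ uniformly and $\nabla\psi(z)\to z-P_\Gamma(z)$ almost everywhere. Dominated convergence finishes the proof. □

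We can now state the extension of $(\pi_2)$.

**Theorem 3** *Let $S\subset X$ be compact and $r$-prox-regular with $w(S)<+\infty$. Let $f:S\to Y$ be an inner contraction, and let $M\ge1$ be a Lipschitz constant of $f$ for the norm. Then, for every $\sigma>0$,*
$$\log W_\sigma(f(S))\le\log W_\sigma(S)+C\Big(\frac{\kappa_S(k)}r+e^{-k}\Big),\qquad k:=10^{-5}\,\frac{r^2}{\sigma^2}, \tag{9}$$
*where $C$ depends only on upper bounds for $M$ and $w(S)/r$.*

*Proof* After scaling and translating, we may assume that $r=1$, $0\in S$ and $f(0)=0$. The letter $C$ denotes constants with the stated dependence. Put
$$\varepsilon:=\kappa_S(k)+e^{-k},\qquad\eta:=\sqrt{1000M\sigma\varepsilon},\qquad R:=M\operatorname{diam}S.$$
By (G1), $R\le C$.

Since $\varepsilon\le w(S)+1$, there is $\sigma_0\in\,]0,1/100]$, with the same dependence as $C$, such that $\eta\le1/4$ for $\sigma\le\sigma_0$. For $\sigma>\sigma_0$ the number $e^{-k}$ is bounded below, and (9) follows from (G1) and (G3). So let $\sigma\le\sigma_0$.

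Let $A\subset S$ be a finite set which contains $0$ and is $\eta^2/(30M)$-dense in $S$. Every finite subset of $f(S)$ lies in the image of such a set. It therefore suffices to prove that
$$\log W_\sigma(f(A))\le\log W_\sigma(A)+C\varepsilon.$$
With the notation of Sect. 3, put $W(t):=W_\sigma(\Gamma_t)$. We shall show that $W'(t)\le C\varepsilon W(t)$ on $]0,1[$.

Fix $t$ and drop it from the notation. Since $G$ is $M$-Lipschitz,
$$0\in\Gamma,\qquad\operatorname{diam}\Gamma\le R,\qquad w(\Gamma)\le Mw(S).$$
Let $\omega:=(2\pi\sigma^2)^{-D/2}e^{-d_\Gamma^2/2\sigma^2}$, so that $d\Pi=W^{-1}\omega\,dz$. For almost every $z$, write $p:=P_\Gamma(z)$ and $u:=z-p$.

**Step 1: reduction to exceptional pairs.** Call a pair $\{x,y\}\subset A$ *exceptional* if $q(x,y)<0$ and $\|x-y\|\ge\eta$. For $x\in A$, put
$$a_x(z):=\|z-G(x)\|^2-d_\Gamma^2(z)\ge0.$$
This function is $2R$-Lipschitz, and almost everywhere
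$$a_x(z)=\|G(x)-p\|^2-2\langle u,G(x)-p\rangle. \tag{10}$$
Define
$$\chi(z):=\max_{\{x,y\}\text{ exceptional}}\Big(1-\frac{25}{\eta^2}\max\{a_x(z),a_y(z)\}\Big)^+,$$
with $\chi:=0$ if there is no exceptional pair. Then $0\le\chi\le1$, the function $\chi$ is $50R/\eta^2$-Lipschitz, and $\chi=1$ on the wall of each exceptional pair.

Consider a pair with $q(x,y)<0$. By (3), $\|v_{xy}\|\ge\|x-y\|$, so $-q(x,y)\le M^2\|v_{xy}\|^2$. If the pair is not exceptional, Theorem 1(b) and (2) give the better bound $-q(x,y)\le\eta^2\|v_{xy}\|^2$. Thus (5) yields $-\mu\le(\eta^2+M^2\chi)\nu$. By Proposition 1,
$$W'\le\eta^2\int\omega\,d\nu+M^2\int\chi\omega\,d\nu. \tag{11}$$

We have $\nu=\operatorname{div}P_\Gamma$ and $\nabla\omega=-\sigma^{-2}\omega u$. Hence, for every bounded Lipschitz function $\zeta$,
$$\int\zeta\omega\,d\nu=W\int\Big(\frac{\zeta\,\langle u,p\rangle}{\sigma^2}-\langle\nabla\zeta,p\rangle\Big)\,d\Pi. \tag{12}$$
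Take $\zeta=1$. Since $\langle u,p\rangle\le h_\Gamma(u)$, Lemma 2 gives
$$\eta^2\int\omega\,d\nu\le\eta^2\,W\,\frac{w(\Gamma)}\sigma\le1000M^2w(S)\,\varepsilon\,W. \tag{13}$$
It remains to estimate the last term of (11).

**Step 2: an exceptional pair forces a large component of $u$.** Let
$$V:=\big\{\alpha\big(G(x)+G(y)-2G(x')\big):\ x,y,x'\in A,\ 0\le\alpha\le3/\eta^2\big\}\cap B[0,4].$$
We claim that, for almost every $z$,
$$\chi(z)>0\ \Longrightarrow\ h_V(u)\ge\tfrac14. \tag{14}$$
Indeed, take an exceptional pair with $a_x(z),a_y(z)\le\eta^2/25$.

Suppose first that one of its points, say $x$, satisfies $\|G(x)-p\|\ge1/4$. Then $a_x(z)\le\frac12\|G(x)-p\|^2$. The vector
$$v:=\frac{G(x)-p}{\|G(x)-p\|^2}$$
belongs to $V$, and (10) gives $\langle u,v\rangle\ge1/4$.

Suppose now that $G(x)$ and $G(y)$ both lie in $B(p,1/4)$. Let $b$ be their midpoint, and put $c:=\|x-y\|$ and $c':=\|G(x)-G(y)\|$. Then $\eta\le c\le c'\le1/2$.

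Let $x_0$ be the midpoint of a shortest curve from $x$ to $y$ in $S$. The point $G(x_0)$ is within $\ell_1(c)/2$ of both $G(x)$ and $G(y)$. The parallelogram law and (2) give
$$\|G(x_0)-b\|^2\le\tfrac14\big(\ell_1(c)^2-c'^2\big)\le c^4/40.$$
By the density of $A$, there is $x'\in A$ such that $v_0:=b-G(x')$ satisfies
$$\|v_0\|\le\frac{c^2}6+\frac{\eta^2}{30}\le\frac{c^2}5.$$
From (10) and $a_{x'}\ge0$ we obtain
$$\frac{c^2}{25}\ge\frac{a_x(z)+a_y(z)}2-a_{x'}(z)=\frac{c'^2}4+2\langle b-p,v_0\rangle-\|v_0\|^2-2\langle u,v_0\rangle.$$
Therefore
$$2\langle u,v_0\rangle\ge c^2\Big(\frac14-\frac1{10}-\frac1{100}-\frac1{25}\Big)=\frac{c^2}{10}.$$
The vector $v:=5v_0/c^2$ belongs to $V$ and satisfies $\langle u,v\rangle\ge1/4$. This proves (14).

**Step 3: the width of $V$.** By the definition of $\kappa_S(k)$, the set $A$ is a union of at most $e^k$ sets $A_i$ with $w(A_i)\le\varepsilon$. Put $\bar\alpha:=3/\eta^2$. Then $V$ is a union of at most $e^{3k}$ sets
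$$V_T:=\big([0,\bar\alpha]\,T\big)\cap B[0,4],\qquad T:=G(A_{i_1})+G(A_{i_2})-2G(A_{i_3}),$$
and $w(T)\le4M\varepsilon$ by (G1).

Fix $\tau_0\in T$. Write an element of $V_T$ as $\alpha\tau_0+\alpha(\tau-\tau_0)$ with $\tau\in T$. The first summand lies in a fixed segment of length at most $4+\bar\alpha\operatorname{diam}T$. The second lies in $\bar\alpha\,\mathrm{co}(T-\tau_0)$. A segment of length $l$ has width $l/\sqrt{2\pi}$, so (G1) gives
$$w(V_T)\le2+2\bar\alpha\,w(T)\le2+\frac{24M\varepsilon}{\eta^2}.$$
By (G2) and the choice of $\eta$, $k$ and $\sigma_0$,
$$w(V)\le2+\frac{0.024}\sigma+4\sqrt{6k}\le\frac1{8\sigma}.$$

**Step 4: conclusion.** Apply Lemma 2 to $\Psi=e^{sh_V}$ with $s:=1/(128\sigma^2)$. Together with (14), Markov's inequality and (G2), it gives
$$\Pi(\chi>0)\le\exp\Big(-\frac s4+\frac s8+8s^2\sigma^2\Big)=\exp\Big(-\frac1{2048\sigma^2}\Big)\le e^{-48k}.$$
Since $h_\Gamma\ge0$, the function $h_\Gamma^2$ is convex. Lemma 2 and (G2) give
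$$\int h_\Gamma(u)^2\,d\Pi\le\sigma^2\big(w(\Gamma)^2+R^2\big)\le C\sigma^2.$$

Now take $\zeta=\chi$ in (12), and recall that $\nabla\chi=0$ almost everywhere on $\{\chi=0\}$. By the Cauchy–Schwarz inequality,
$$\frac1W\int\chi\omega\,d\nu\le\frac C\sigma\,e^{-24k}+\frac{50R^2}{\eta^2}\,e^{-48k}\le Ce^{-k}.$$
In the last inequality we used $\eta^2\ge\sigma e^{-k}$ and $\sigma^{-2}=10^5k$.

Combining this with (11) and (13), we get $W'\le C\varepsilon W$. The constant does not depend on $t$, $A$ or $D$, so the proof is complete. □

Applied in both directions, Theorem 3 gives an asymptotic form of Weyl's theorem. Below, $\mathcal N(S,\tau)$ is the least number of balls of radius $\tau$ needed to cover $S$.

**Corollary 1** *Let $S\subset X$ and $S'\subset Y$ be compact $r$-prox-regular sets related by an inner isometry. If $S$ is a GC-set, then*
$$\lim_{\sigma\downarrow0}\frac{W_\sigma(S')}{W_\sigma(S)}=1.$$
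*The ratio is $1+O(\sigma^{2/\beta-1})$ if $\log\mathcal N(S,\tau)=O(\tau^{-\beta})$ for some $\beta\in\,]0,2[$. It is $1+O(e^{-c/\sigma^2})$ for some $c>0$ if $\mathcal N(S,\tau)$ grows at most polynomially in $1/\tau$.*

*Proof* The isometry and its inverse are inner contractions, hence $M$-Lipschitz for some $M$. By (G1), $w(S')<+\infty$ and $\kappa_{S'}\le M\kappa_S$. Theorem 3 then bounds the absolute value of the logarithm of the ratio by $O(\kappa_S(k)+e^{-k})$, which tends to zero.

By Dudley's entropy bound [12], a subset of $S$ of diameter at most $2\tau$ has width $O\big(\int_0^\tau\sqrt{\log\mathcal N(S,s)}\,ds\big)$. Under the first entropy assumption, we can cover $S$ by $e^k$ balls of radius $\tau=O(k^{-1/\beta})$. This gives $\kappa_S(k)=O(k^{1/2-1/\beta})$. Under the second, $\tau$ and hence $\kappa_S(k)$ are exponentially small in $k$. □

**Example 1** Let $0<\lambda_i\le1$ with $\sum\lambda_i<+\infty$. The cube $S:=\prod[0,\lambda_i]\subset\ell^2$ is a convex GC-set, and
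$$W_\sigma(S)=\prod_i\Big(1+\frac{\lambda_i}{\sigma\sqrt{2\pi}}\Big).$$
A dilation of any ratio greater than $1$ multiplies this quantity by a factor which tends to $+\infty$ as $\sigma\downarrow0$. So a comparison of distances up to a constant factor cannot give Corollary 1. The corollary nevertheless applies to every $r$-prox-regular bending of the cube, however the bending couples the coordinates. □

For a compact set $T$, let $Z_T$ be the supremum over $T$ of a separable version of the isonormal process. Let $\Phi$ be the standard normal distribution function.

**Corollary 2** *Let $S$ be an $r$-prox-regular GC-set contained in the unit sphere of $X$, and let $f$ be an inner contraction of $S$ into the unit sphere of $Y$. Then*
$$\limsup_{\lambda\to+\infty}\frac{\mathbb P(Z_{f(S)}>\lambda)}{\mathbb P(Z_S>\lambda)}\le1.$$
*If $f$ is an inner isometry onto an $r'$-prox-regular set for some $r'>0$, the ratio tends to $1$.*

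*Proof* Let $T$ be $S$ or $f(S)$. In view of Theorem 3 and Corollary 1, it suffices to show that
$$\mathbb P(Z_T>\lambda)\sim W_{1/\lambda}(T)\,\big(1-\Phi(\lambda)\big). \tag{15}$$
This relation between tail and Laplace transform is due to M. Lifshits [13]. We give the argument in the case at hand.

Since $T$ lies in the unit sphere, $W_{1/\lambda}(T)=e^{-\lambda^2/2}\,\mathbb Ee^{\lambda Z_T}$. Since $\kappa_T(k)\to0$, subadditivity and (G3) give $\log W_{1/\lambda}(T)=o(\lambda)$. By Markov's inequality,
$$\mathbb P(Z_T>\lambda)\le e^{-\lambda^2/2+o(\lambda)}.$$
The nonnegative function $a(\lambda):=\lambda-\Phi^{-1}(\mathbb P(Z_T\le\lambda))$ therefore tends to zero. It is convex for large $\lambda$ by Ehrhard's inequality [7], so its right derivative satisfies $\lambda a'(\lambda)\to0$.

Put $b(\lambda):=\lambda a(\lambda)$. Then $b\ge0$, $b'\to0$ and $\mathbb P(Z_T>\lambda)\sim e^{b(\lambda)}(1-\Phi(\lambda))$. Now write
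$$W_{1/\lambda}(T)=\int_{\mathbb R}\lambda\,e^{\lambda s-\lambda^2/2}\,\mathbb P(Z_T>s)\,ds.$$
The range $s<\lambda/3$ contributes at most $e^{-\lambda^2/6}$. On the remaining range, the integrand is uniformly equivalent to
$$\frac\lambda{s\sqrt{2\pi}}\,e^{-(s-\lambda)^2/2}\,e^{b(s)},$$
and $|b(s)-b(\lambda)|\le o(1)\,|s-\lambda|$. Dominated convergence gives $W_{1/\lambda}(T)\sim e^{b(\lambda)}$, which proves (15). □

Finally, we show that no dimension-free estimate can have the purely exponential error familiar from finite dimension.

**Example 2** For small $\sigma>0$, let $d:=\lceil4/\sigma^2\rceil$ and
$$S_0:=\{(s,y)\in\mathbb R\times\mathbb R^d:\ |s|\le\sigma,\ \|y\|\le s^2\},\qquad S:=\{(\sin s,\cos s-1,y):\ (s,y)\in S_0\}.$$
Interpolating $s$ linearly shows that $d_S(x+\tau(x'-x))\le2\tau\|x'-x\|^2$ for $x,x'\in S$ and $\tau\in[0,1]$. Hence $S$ is $\frac14$-prox-regular. The unbending map $f:S\to S_0$ is a $2$-Lipschitz inner isometry. Moreover,
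$$\kappa_S(k)\le w(S)\le w(S_0)\le\sigma+\sigma^2\sqrt d=O(\sigma).$$

Write the Gaussian vector as $(\xi,\xi',g)$ with $g\in\mathbb R^d$. Outside an event of probability $O(e^{-c/\sigma^2})$, we have $\sigma\|g\|\ge1$ and $\sigma(|\xi|+|\xi'|)\le1/2$.

Assume these two bounds, put $s=\sigma\tau$, and maximize the exponent of (1) over $y$. This produces the term $\sigma\|g\|\tau^2-\sigma^2\tau^4/2$, whose second derivative in $\tau$ is at least $2-6\sigma^2$. For both sets, the remaining terms have second derivative at least $-3/2$. The maxima are thus attained at $\tau=\pm1$.

The exponentials in (1) are at most $e^{|\xi|+|\xi'|+\sigma\|g\|}$, which is bounded in $L^2$. Up to an error $O(e^{-c'/\sigma^2})$, each set may therefore be replaced by its two end slices. These form the product of a two-point set with the ball $B[0,\sigma^2]$ of $\mathbb R^d$. Two points at distance $2a$ have Wills functional $2\Phi(a/\sigma)$, so
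$$\log W_\sigma(f(S))-\log W_\sigma(S)=\log\frac{\Phi(1)}{\Phi(\sigma^{-1}\sin\sigma)}+O\big(e^{-c'/\sigma^2}\big)\ge c''\sigma^2$$
for some $c''>0$ and all small $\sigma$.

The term $\kappa_S(k)/r$ in (9) can thus be neither removed nor raised to a power greater than $2$. We do not know the best power between $1$ and $2$. □
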